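# A Short Proof of the Convergence Bound for Energy-Aware, Device-to-Device Assisted Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li et al. scheduled Device-to-Device (D2D) assisted federated learning by weighted matching. For one local gradient step per round, they bounded the expected loss of the schedule and showed that it minimizes this bound. We give a short proof of both statements from a vertex count and a four-point identity. The proof uses no Hessian, co-coercivity inequality, or limit theorem. We assume a $\beta$-strongly convex, $\mu$-smooth loss, a fresh uniform sample of the global dataset in each round, bounded gradient variance, and a learning rate $0<\eta\le(2\mu-\beta)/\mu^2$. These hypotheses correct the printed ones in three places, and the bound is false if any one correction is undone. The constants of the bound are unchanged, and the range of learning rates is the largest possible.**

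***Index Terms*—Edge computing, federated learning, D2D-assisted learning, weighted maximum matching, convergence analysis.**

## I. Introduction

Federated learning lets battery-powered devices train a common model without handing over their data. Energy spent on transmission is then unavailable for training, and an edge server can listen to only a few devices at once. Li et al. [9] eased both limits by letting a device upload through a neighbor, with the pairs chosen by a weighted maximum matching. Their main result, Theorem 1 of [9], states that the resulting schedule is feasible and bounds its expected loss. Their Theorem 2 adds that the schedule minimizes the bound and is computable in polynomial time.

A short proof of these statements faces three obstacles. First, feasibility and optimality of the matching are established in [9] by separate arguments. Second, the convergence analysis there uses a mean value equality for a vector-valued map and a normal approximation, neither of which is exact in general. Finally, the bound is false under the hypotheses as printed, so its correct scope has to be determined.

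This paper contributes the following.

- We derive feasibility and optimality together from one count of uncovered vertices.
- We prove the loss bound with its original constants, for one local step per round, a strongly convex smooth loss, and fresh uniform samples of bounded variance. The proof starts from the two inequalities defining strong convexity and smoothness, and treats all of $0<\eta\le(2\mu-\beta)/\mu^2$ without cases.
- We show by examples that each of our three corrections is needed. Two of them spell out what the proof in [9] already uses. The third admits every learning rate for which the bound holds in general.

The simplification lies in how little has to be known beforehand. Apart from elementary calculus, the only outside result is the matching algorithm, which the scheduler itself calls. The individual ideas are not new, and we do not claim a new convergence rate.

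Section II discusses earlier proofs, and Section III fixes the model. Section IV contains the algorithm and the whole proof. Section V examines the assumptions, and Section VI concludes.

## II. Related Work

The problem and its reduction to matching are due to Li et al. [8], [9]. The convergence part is an instance of stochastic gradient descent, for which several short analyses exist. Stich [12] derived a recursion for the squared distance to the minimizer when $\eta\le1/(2\mu)$. Karimi et al. [7] and Bottou et al. [3] tracked the loss itself by the Polyak–Łojasiewicz inequality, a route that yields the bound of [9] when $\eta\le1/\mu$. Garrigos and Gower [6, Theorem 3.6] presented the classical Hessian argument [11]. It extends to larger learning rates, but requires second derivatives, the spectral theorem, and the mean value inequality. Bai and Zhou [1, Proposition 1] proved a tight recursion for $\eta\le2/(\beta+\mu)$ from the co-coercivity of a shifted gradient, a tool developed in [10].

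The four-point argument that we use comes from Berger et al. [2, Theorems 4.1 and 4.2] and Wachsmuth and Wachsmuth [13, Lemma 2.1]. They used it to deduce Lipschitz continuity of a gradient from bounds on Taylor remainders. Our Lemma 2 is their argument specialized to $\frac12\|w\|^2-\eta L(w)$, and we prove it in full. The bias–variance expansion and the recursion that follow it are standard.

For $\eta\le1/\mu$, the textbook arguments for the analytic part are about as short as ours. For the full range of learning rates, the analyses known to us pass through co-coercivity or the Hessian. The proof below needs neither.

## III. Preliminaries

### A. System Model

There are $n$ devices $V=\{v_1,\dots,v_n\}$ and a server $s$. Device $v_i$ holds a dataset $\mathcal D_i$, and $\mathcal D$ is the union of these datasets. Training lasts $T$ rounds. In each round the participating devices form at most $K$ disjoint *groups*, where $1\le K\le n$. A group is either one device that sends to $s$, or an ordered pair $(v_i,v_j)$ in which $v_i$ sends to $v_j$ and $v_j$ sends to $s$.

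### B. Federated Learning in Edge Computing

Let $l(w,z)$ be the loss of model $w\in\mathbb R^d$ on data point $z$, differentiable in $w$, and put
$$L(w)=\frac1{|\mathcal D|}\sum_{z\in\mathcal D}l(w,z).$$
In round $t$, each participant $v_i$ takes one gradient step of size $\eta$ from the global model $w(t-1)$, using its average loss on a sample $\mathcal S_i(t)$. It multiplies the resulting model by $|\mathcal S_i(t)|$, so an empty sample contributes zero. Each group uploads the sum of these weighted models, and the server divides the total by $N_t=\sum_i|\mathcal S_i(t)|$. Every participant is counted once. Hence, if $z_1,\dots,z_{N_t}$ are all the points sampled in the round,
$$w(t)=w(t-1)-\frac{\eta}{N_t}\sum_{k=1}^{N_t}\nabla l(w(t-1),z_k).\tag{1}$$

### C. Energy Consumption of Devices

Device $v_i$ has budget $\mathcal E_i(t)$ in round $t$ and spends $\psi_i>0$ per sampled point. Let $tran(v_i,r)$ be the least energy with which it can send a model to a receiver $r$, over a fixed finite set of power levels. This energy is infinite if $r$ is out of range. A device sending to $r$ must satisfy
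$$tran(v_i,r)+\psi_i|\mathcal S_i(t)|\le\mathcal E_i(t).\tag{2}$$
Call the link *affordable* if $tran(v_i,r)\le\mathcal E_i(t)$. The largest sample size is then
$$a_i(r)=\left\lfloor\frac{\mathcal E_i(t)-tran(v_i,r)}{\psi_i}\right\rfloor .$$
If points may not be repeated, cap $a_i(r)$ at $|\mathcal D_i|$. The proofs are unaffected.

### D. Problem Definition

A *schedule* fixes the groups and sample sizes of all rounds before training. It is *feasible* if every round has at most $K$ groups, satisfies (2), and has $N_t\ge1$. We assume that a feasible schedule exists. The goal is to make $\mathbb E[L(w(T))]$ small.

As in the proof of Theorem 2 of [9], *near-optimal* means that the schedule minimizes the upper bound (5) below. It does not mean that the loss itself is minimized.

## IV. Algorithm for the D2D-Assisted Federated Learning Problem

### A. Overview of the Algorithm

By (1), pairing enters the update only through the pooled sample. The algorithm of [9] therefore maximizes $N_t$ in each round. Groups become edges of a graph, and dummy vertices limit how many can be chosen.

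### B. Algorithm

**Algorithm 1** [9]. For each round $t$:

1. Build a graph $H(t)$ on the $2n$ vertices $u_i,u_i'$. If the link $v_i\to s$ is affordable, add the edge $u_iu_i'$ with weight $a_i(s)$.
2. For $i\ne j$, give the ordered pair $(v_i,v_j)$ the value $a_i(v_j)+a_j(s)$, provided both of its links are affordable. If at least one order has a value, add the edge $u_iu_j$ with the larger value as its weight.
3. Obtain $G(t)$ by adding $2n-2K$ dummy vertices. Join each to every vertex of $H(t)$ by an edge of weight $\Omega$, where $\Omega$ exceeds the total weight of $H(t)$.
4. Find a maximum weight matching of $G(t)$. For each of its edges in $H(t)$, use the group and the sample sizes that define the weight of that edge.

Here $\Omega$ stands for the infinite weight in [9], and links are tested by the non-strict constraint (2). We omit the zero-weight edges that the pseudocode of [9] inserts for unaffordable pairs, since they represent no usable group.

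Step 4 uses the following published fact: a maximum weight matching in a graph with $m$ vertices can be found in $O(m^3)$ arithmetic operations [4], [5].

### C. Algorithm Analysis

Write $R(a,b)=L(b)-L(a)-\langle\nabla L(a),b-a\rangle$.

**Assumption 1:** The loss $L$ has a minimizer $w^*$, and $\mathbb E\|w(0)-w^*\|^2$ is finite. For constants $0<\beta\le\mu$ and $\Delta\ge0$, the following hold.

1. For all $a,b\in\mathbb R^d$,
$$\frac\beta2\|b-a\|^2\le R(a,b)\le\frac\mu2\|b-a\|^2.\tag{3}$$
2. The learning rate satisfies $0<\eta\le(2\mu-\beta)/\mu^2$.
3. Given the history before round $t$, each $z_k$ is uniform on $\mathcal D$, and $\nabla l(w(t-1),z_k)$ has variance at most $\Delta^2$. Any two draws are either independent or a uniform pair of distinct elements of $\mathcal D$.

The right inequality in (3) is the smoothness assumption of [9]. The left one follows from the Hessian lower bound $\nabla^2L\succeq\beta I$ by Taylor's formula. Item 3 covers sampling with and without replacement. Section V compares all three items with the printed hypotheses.

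**Lemma 1:** Algorithm 1 returns a feasible schedule. In every round, its $N_t$ is the largest among all feasible schedules.

*Proof:* The groups of a feasible round give a matching of $H(t)$ with at most $K$ edges and weight at least $N_t$. Conversely, a matching with at most $K$ edges gives at most $K$ disjoint groups that satisfy (2) and sample as many points as its weight. So it suffices to show that Step 4 selects a heaviest such matching.

A matching of $H(t)$ with $k$ edges leaves $2n-2k$ vertices uncovered. It therefore extends to cover all $2n-2K$ dummies if and only if $k\le K$. In particular, some matching of $G(t)$ covers all dummies, and by the choice of $\Omega$ every maximum weight matching does. All matchings that cover the dummies receive the same weight $(2n-2K)\Omega$ from them, so Step 4 maximizes the weight in $H(t)$ subject to $k\le K$. ∎

**Lemma 2:** Suppose that (3) holds and $\eta>0$. Put $\rho=\max\{1-\eta\beta,\ \eta\mu-1\}$. Then, for every $w$,
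$$\|w-\eta\nabla L(w)-w^*\|\le\rho\,\|w-w^*\|.$$

*Proof:* Translate so that $w^*=0$, whence $\nabla L(0)=0$. The case $w=0$ is trivial, so let $w\ne0$. Put $g=\nabla L(w)$. Whenever $w=p+q$, the values of $L$ cancel in the following sum, and (3) bounds its four terms:
$$\langle g,p-q\rangle=R(0,p)+R(w,q)-R(0,q)-R(w,p)\ \ge\ \beta\|p\|^2-\mu\|q\|^2 .$$
Since $\langle w,p-q\rangle=\|p\|^2-\|q\|^2$, we get
$$\langle w-\eta g,\ p-q\rangle\le(1-\eta\beta)\|p\|^2+(\eta\mu-1)\|q\|^2\le\rho\left(\|p\|^2+\|q\|^2\right).\tag{4}$$
Take a unit vector $u$ with $\langle w-\eta g,u\rangle=\|w-\eta g\|$, and set $p=\frac12(w+\|w\|u)$ and $q=\frac12(w-\|w\|u)$. Then $p-q=\|w\|u$ and $\|p\|^2+\|q\|^2=\|w\|^2$. Thus (4) reads $\|w-\eta g\|\,\|w\|\le\rho\|w\|^2$. ∎

**Theorem 1:** Under Assumption 1, with one local step per round, Algorithm 1 returns a feasible schedule, and every feasible schedule satisfies
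$$\mathbb E[L(w(T))]\le L(w^*)+\frac\mu2\left((1-\eta\beta)^T\,\mathbb E\|w(0)-w^*\|^2+\sum_{t=0}^{T-1}(1-\eta\beta)^{T-t-1}\frac{\eta^2\Delta^2}{N_{t+1}}\right).\tag{5}$$

This is Inequality (19) of [9], with the convention $0^0=1$.

*Proof:* Feasibility is part of Lemma 1. Condition on the history before round $t$, and put $w=w(t-1)$ and $\xi_k=\nabla l(w,z_k)-\nabla L(w)$. By (1),
$$w(t)-w^*=\bigl(w-\eta\nabla L(w)-w^*\bigr)-\frac\eta{N_t}\sum_{k=1}^{N_t}\xi_k .$$
Each $\xi_k$ has mean zero and second moment at most $\Delta^2$. Also $\mathbb E\langle\xi_j,\xi_k\rangle\le0$ for $j\ne k$. For independent draws this expectation is zero. For distinct elements, the mean of $\xi_k$ given $z_j$ is $-\xi_j/(|\mathcal D|-1)$, because the centered gradients sum to zero over $\mathcal D$.

Expand the square, apply Lemma 2, and average over the history:
$$\mathbb E\|w(t)-w^*\|^2\le\rho^2\,\mathbb E\|w(t-1)-w^*\|^2+\frac{\eta^2\Delta^2}{N_t}.\tag{6}$$
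The upper bound on $\eta$ is equivalent to $(\eta\mu-1)^2\le1-\eta\beta$. It follows that $0\le1-\eta\beta<1$, and hence $\rho^2\le1-\eta\beta$. Iterating (6) bounds $\mathbb E\|w(T)-w^*\|^2$ by the bracket in (5). Finally, $L(w(T))-L(w^*)=R(w^*,w(T))\le\frac\mu2\|w(T)-w^*\|^2$ by (3). ∎

The upper bound on $\eta$ was used only after (6). So for every $\eta>0$, (5) holds with $\rho^2$ in place of $1-\eta\beta$.

**Theorem 2:** Under the hypotheses of Theorem 1, Algorithm 1 minimizes the right side of (5) over all feasible schedules. It computes its schedule in $O(T|V|^3)$ arithmetic operations, within the $O(T|V|^4)$ stated in [9].

*Proof:* Since $1-\eta\beta\ge0$, the right side of (5) is nonincreasing in each $N_t$, and Lemma 1 maximizes all the $N_t$ simultaneously. Each $G(t)$ has fewer than $4n$ vertices. It is built in $O(n^2)$ operations and matched in $O(n^3)$. ∎

## V. Impact of the Assumptions

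Assumption 1 departs from the wording of [9] in three places. Each example below shows that (5) fails if the corresponding correction is undone. All examples have $d=1$ and a deterministic $w(0)$.

*The Impact of Curvature.* Assumption 1(3) of [9] announces a lower bound on the Hessian but prints $\nabla^2L\le\beta I$, and Theorem 1 there calls $L$ "$\beta$-Lipschitz". The proof of Inequality (18) there needs the lower bound.

Give every data point the loss $\sqrt{1+w^2}$, and take $\beta=\mu=2$ and $\eta=1/2$. All the printed hypotheses hold, with $\Delta=0$. For $T=1$, (5) would force $w(1)=0$. However,
$$w(1)=w(0)\left(1-\frac1{2\sqrt{1+w(0)^2}}\right),$$
which is nonzero whenever $w(0)\ne0$.

*The Impact of the Learning Rate.* The printed condition is $\eta<\beta$. Fix any $0<\beta\le\mu$ and give every point the loss $\mu w^2/2$. Then (3) holds and $\Delta=0$. For $T=1$ and $w(0)\ne0$, (5) says exactly that
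$$(1-\eta\mu)^2\le1-\eta\beta,$$
that is, $\eta\le(2\mu-\beta)/\mu^2$. Our range therefore cannot be enlarged for any $\beta$ and $\mu$. The choice $\beta=\mu=2$, $\eta=1$ satisfies the printed condition and violates (5).

*The Impact of Sampling.* The proof of Lemma 4 in [9] uses the i.i.d. hypothesis to treat the pooled sample as a random sample of $\mathcal D$, given the current model. Item 3 of Assumption 1 makes this explicit. It is not enough that the local datasets are drawn i.i.d. once and then reused.

Let two devices hold one point each, $y_1$ and $y_2$, drawn independently from a common continuous distribution. Take $l(w,y)=(w-y)^2/2$, $\beta=\mu=1$, and $\eta=1/2$. Then $w^*=(y_1+y_2)/2$, and $\Delta^2=(y_1-y_2)^2/4$ is almost surely positive. Suppose that only $v_1$ has the energy to train, on one point per round. Then $w(T)\to y_1$, so the excess loss tends to $\Delta^2/2$. The excess allowed by (5) tends to $\Delta^2/4$.

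## VI. Conclusion and Future Work

We proved the feasibility, loss bound, and near-optimality of the matching algorithm of [9] for one local step per round, under the corrected hypotheses of Assumption 1. A vertex count handles the schedule, and a four-point identity handles every learning rate for which the bound holds in general. The argument does not cover several local steps per round, or repeated sampling from fixed local datasets that differ from the global one. The last example shows that a guarantee for the latter setting needs an additional bias term.
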